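\documentclass[10pt,a4paper,DIV=10]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\UU}{\mathbb U}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\core}{core}
\newcommand{\non}{\overline N}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Infinite Probabilistic Databases with\\ Partial Independence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
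A probabilistic database (PDB) is usually specified by marginal probabilities of
facts together with an independence assumption. With infinitely many facts, the
two can be incompatible, because every instance has to be finite. Grohe and
Lindner (PODS~'19) proved that a countable tuple-independent PDB with given
marginals exists exactly when the marginals have a finite sum. They later
extended this to superpositions of independent parts.

We give an exact existence criterion for \emph{every} dependency graph on a
countable set of facts. A PDB in which non-adjacent sets of facts are independent
exists if and only if the marginals are covered by a weighted family of finite
cliques of finite total weight. The theorem of Grohe and Lindner is the case of a
graph without edges. For graphs defined by equalities between attribute values,
we show that pairwise independence of non-adjacent facts already forces the same
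criterion. For general graphs it does not.

If dependence is due to sharing one of a bounded number of keys, and the
marginals tend to zero, the criterion reduces to the convergence of a single
series. We also extend the existence theorem to $\sigma$-finite intensity
measures on standard Borel spaces of facts, for graphs whose non-edges form a
countable union of measurable rectangles.
\end{abstract}

\section{Introduction}
A probabilistic database (PDB) is a probability distribution over database
instances. Such a distribution is rarely written down in full. One lists a
marginal probability $p_f$ for each fact $f$ and adds an independence assumption,
most often \emph{tuple-independence}, under which all facts occur independently
\cite{Suciu+2011}. For finitely many facts, any marginals can be combined with
this assumption. An open-world model over an infinite universe, however, assigns
probabilities to infinitely many facts, while its instances remain finite. The
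main theorem of Grohe and Lindner \cite[Theorem~4.8]{GL2019} says when this is
possible: a tuple-independent PDB with marginals $p_f$ exists if and only if
\begin{equation}\label{eq:gl}
  \sum_f p_f<\infty .
\end{equation}

Often one is prepared to assume only some of these independences. Think of a
knowledge base with a binary relation $R$ on entities $1,2,\dots$, in which
$R(i,j)$ has the default probability $(i+j)^{-s}$. Facts about a common entity
may well be correlated, since they tend to be extracted from the same documents.
We may still want facts about disjoint sets of entities to be independent.
\emph{For which $s$ is there such a PDB?} Condition \eqref{eq:gl} holds for
$s>2$. The answer turns out to be $s>1$. \emph{What replaces \eqref{eq:gl} for
other assumptions of this kind?}

In this paper, we answer this question for all assumptions given by a
\emph{dependency graph} $H$ on a countable set of facts. An edge of $H$ allows
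two facts to be correlated, and sets of facts with no edge between them have to
be independent (Section~\ref{sec:assumptions}). In Section~\ref{sec:existence} we
prove that a PDB with marginals $p_f$ and dependency graph $H$ exists if and only
if there are weights $x_K\ge0$ on the finite cliques $K$ of $H$ with
\begin{equation}\label{eq:main}
  p_f\le\sum_{K\ni f}x_K\quad\text{for all }f
  \qquad\text{and}\qquad \sum_K x_K<\infty
\end{equation}
(Theorem~\ref{thm:main}). There is no restriction on $H$. If $H$ has no edges,
then \eqref{eq:main} is \eqref{eq:gl}. The existence criteria for
block-independent-disjoint PDBs and for independent superpositions also follow
(Corollary~\ref{cor:blocks}).

The necessity of \eqref{eq:gl} only needs pairwise independence. In
Section~\ref{sec:pairwise} we show that this remains true of \eqref{eq:main}
whenever $H$ is defined by equalities between attribute values and constants
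(Theorem~\ref{thm:pairwise}). For these graphs, any marginals that can be
realized with pairwise independence can thus be realized with full independence.
For arbitrary graphs this is false (Proposition~\ref{pro:fw}). In
Section~\ref{sec:series} we turn \eqref{eq:main} into an ordinary series test
when dependence is due to boundedly many shared keys (Theorem~\ref{thm:keys}). We
also show that in general it is not enough to apply \eqref{eq:gl} to each
independent subfamily. Section~\ref{sec:uncountable} extends the existence
theorem to $\sigma$-finite intensities on standard Borel spaces, under a
measurability condition on $H$ (Theorem~\ref{thm:borel}).

\subsection*{Related Work}
The closest work is \cite{GL2019} and its journal version \cite{GL2022}. The
latter derives the existence theorems from a general principle for superpositions
of independent PDBs. It also treats bags and, in the framework of \cite{GL2022b},
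uncountable universes. In these results the facts are split into mutually
independent parts, which corresponds to a graph that is a disjoint union of
complete graphs. Carmeli et al.\ \cite{CGLS2021} introduce correlations through
first-order views of tuple-independent PDBs. Such views have finite expected
size, so their marginals still satisfy \eqref{eq:gl}.

In probabilistic terms, we ask when events with given probabilities can be
coupled so that almost surely only finitely many occur. Versions of the second
Borel--Cantelli lemma such as \cite{KS1964,BV2023} use information about the
joint probabilities of the events, and a dependency graph gives none for adjacent
pairs. Quantitative versions for $m$-dependent sequences appear in
\cite{Panraksa2026}. Dependency graphs come from the Lov\'asz Local Lemma
\cite{EL1975}. Shearer \cite{Shearer1985} determined the \emph{smallest} possible
probability that no event occurs (see also \cite{SS2005}), whereas our question
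concerns the \emph{largest}. Upper bounds on this probability are known in terms
of pair correlations \cite{Janson1998} and of the fractional chromatic number of
the dependency graph \cite{Janson2004,PRW2015}.

Several of our tools are borrowed. Unions of independently selected sets, which
we use in the construction, are the Poisson representable processes of
Forsstr\"om, Gantert and Steif \cite{FGS2024}. Graphs defined by equalities
between labels are studied as set-defined graphs \cite{ABSZ2024,ABHSZ2026}. Our
argument for them treats each forbidden intersection pattern separately, as in
the delta-system method \cite{Furedi1983,JJSW2025}. It needs a weighted removal
lemma for intersecting families. Removal lemmas for such families were proved in
\cite{DT2016,FR2018}, and we obtain the version we need by the peeling procedure
of Kupavskii and Zakharov \cite{KZ2024}.

\section{Preliminaries}
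We write $[k]$ for $\{1,\dots,k\}$. For weights $w_f\ge0$ and a set $A$, we let
$w(A)\coloneqq\sum_{f\in A}w_f$.

\subsection{Probabilistic Databases}
A \emph{fact} is an expression $R(a_1,\dots,a_r)$, where $R$ is an $r$-ary symbol
of a finite schema and the $a_i$ belong to a universe $\UU$. Until
Section~\ref{sec:uncountable}, $F$ is a countable set of facts. A \emph{PDB over
$F$} is a probability distribution on the finite subsets of $F$. We identify it
with a random instance $D$, and we regard any random set that is almost surely
finite as a PDB. The \emph{marginals} of $D$ are the numbers $p_f=\Pr(f\in D)$.

If finite sets $F_1\subseteq F_2\subseteq\cdots$ exhaust $F$, then every instance
is contained in one of them. Therefore
\begin{equation}\label{eq:tight}
  \lim_{n\to\infty}\Pr(D\not\subseteq F_n)=0 .
\end{equation}
A family $(p_f)_{f\in F}$ \emph{vanishes} if for each $\epsilon>0$ only finitely
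many $p_f$ exceed $\epsilon$.

\subsection{Graphs and Set Systems}
Let $H$ be a simple undirected graph on $F$. A \emph{clique} is a finite,
non-empty set of pairwise adjacent facts, and $\KK$ is the set of all cliques. A
\emph{stable set} is a possibly infinite set of pairwise non-adjacent facts. Two
sets are \emph{separated} if they are disjoint and no edge joins them. By
$\non(f)$ we denote the set of facts $g\ne f$ that are not adjacent to $f$.

A \emph{cover} of $p\in[0,\infty)^F$ is a family $x\in[0,\infty)^{\KK}$ with
$\sum_{K\ni f}x_K\ge p_f$ for all $f$. Its \emph{mass} is $\sum_K x_K$. A weight
$w\in[0,\infty)^F$ is \emph{admissible} if $w(K)\le1$ for every clique $K$. For
example, the indicator function of a stable set is admissible. Linear programming
duality gives the following.

\begin{fact}\label{fac:lp}
If $p$ has finite support, then the least mass of a cover of $p$ equals the
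maximum of $\sum_f w_fp_f$ over all admissible $w$.
\end{fact}

For one counterexample we need the Frankl--Wilson theorem.

\begin{fact}[\cite{FW1981}]\label{fac:fw}
Let $r$ be a prime and $m\ge r$. Let $\mathcal S$ be a family of $m$-element
subsets of $[2m]$ such that $|f\cap g|\not\equiv m\pmod r$ for all distinct
$f,g\in\mathcal S$. Then $|\mathcal S|\le\binom{2m}{r-1}$.
\end{fact}

\section{Partial Independence Assumptions}\label{sec:assumptions}
A graph can be read as an independence assumption in several ways.

\begin{definition}\label{def:indep}
Let $H$ be a graph on $F$. A PDB $D$ with marginals $p$ is
\begin{enumerate}
\item \emph{$H$-independent} if $D\cap A_1,\dots,D\cap A_m$ are independent
  whenever $A_1,\dots,A_m\subseteq F$ are pairwise separated;
\item \emph{locally $H$-independent} if for every $f$ the event $f\in D$ is
  independent of $D\cap\non(f)$;
\item \emph{pairwise $H$-independent} if $\Pr(f,g\in D)=p_fp_g$ for all distinct
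  non-adjacent $f,g$;
\item \emph{quasi $H$-independent} if there is a constant $M\ge1$ such that
  $\Pr(f,g\in D)\le Mp_fp_g$ for all distinct non-adjacent $f,g$.
\end{enumerate}
\end{definition}

Each condition implies the next. The second is the hypothesis of the Local Lemma.
If $H$ has no edges, the first is tuple-independence. In a database, one would
typically describe $H$ by comparing attribute values.

\begin{definition}\label{def:eq}
The graph $H$ is \emph{equality-defined} if $F$ can be partitioned into finitely
many classes such that each class $C$ has a labeling $\ell\colon C\to\Lambda^k$,
for some set $\Lambda$ and some $k$, with the following property. Whether
distinct $f,g\in C$ are adjacent depends only on the set
\[E(f,g)\coloneqq\{(i,j)\in[k]^2\colon \ell_i(f)=\ell_j(g)\}.\]
\end{definition}

Edges between different classes are unrestricted. We may always assume that the
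labelings are \emph{normalized}, meaning that $k\ge1$, that $\ell$ is injective,
and that each tuple $\ell(f)$ has distinct entries. To achieve this, split each
class according to the equalities that hold within $\ell(f)$, delete repeated
coordinates, and append to each tuple a new label used by no other fact.

\begin{example}\label{exa:generic}
Take a graph on all facts over $\UU$ that is invariant under the permutations of
$\UU$ fixing some constants $c_1,\dots,c_m$. Every graph defined by first-order
formulas with equality and constants is of this kind. Its restriction $H$ to $F$
is equality-defined. Label $R(a_1,\dots,a_r)$ by $(a_1,\dots,a_r,c_1,\dots,c_m)$,
and form classes according to the relation symbol and the equalities within the
label. If $E(f,g)=E(f',g')$ for facts of one class, then some permutation fixing
the constants maps $(f,g)$ to $(f',g')$.
\end{example}

\begin{example}\label{exa:keys}
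Suppose that every fact $f$ has a non-empty set $e(f)$ of at most $k$
\emph{keys}, and that distinct facts are adjacent exactly if they share a key. We
call $H$ a \emph{shared-key graph}. It is equality-defined, as we can label $f$
by a list of its keys. In the knowledge base from the introduction,
$e(R(i,j))=\{i,j\}$.
\end{example}

\section{Partial Independence in the Infinite}\label{sec:existence}
Throughout this section, $H$ is an arbitrary graph on $F$.

\begin{definition}
A family $p\in[0,1]^F$ is \emph{$H$-summable} if it has a cover of finite mass.
\end{definition}

This is condition \eqref{eq:main}. In dual form, it asks that the series
$\sum_fw_fp_f$ converge uniformly in the admissible weight $w$.

\begin{lemma}\label{lem:dual}
The family $p$ is $H$-summable if and only if for every $\epsilon>0$ there is a
finite $F_0\subseteq F$ such that
\begin{equation}\label{eq:uniform}
  \sum_{f\in F-F_0}w_fp_f\le\epsilon\qquad\text{for all admissible }w.
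\end{equation}
In particular, an $H$-summable family vanishes and has a finite sum on every
stable set.
\end{lemma}

\begin{proof}
Let $x$ be a cover of finite mass. Choose a finite $\KK_0\subseteq\KK$ with
$\sum_{K\notin\KK_0}x_K\le\epsilon$, and let $F_0$ be the union of its members.
No clique in $\KK_0$ contains a fact outside $F_0$. Hence
\[\sum_{f\notin F_0}w_fp_f\le\sum_{K\notin\KK_0}x_Kw(K)\le\epsilon\]
for admissible $w$.

Conversely, choose finite sets $F_1\subseteq F_2\subseteq\cdots$ exhausting $F$
such that $F_n$ satisfies \eqref{eq:uniform} with $\epsilon=2^{-n}$. By
Fact~\ref{fac:lp}, the restriction of $p$ to $F_{n+1}-F_n$ has a cover of mass at
most $2^{-n}$. Cover the restriction to $F_1$ by singletons, and add up all these
covers.

For the last statement, apply \eqref{eq:uniform} to the indicator functions of
single facts and of stable sets.
\end{proof}

\subsection{Construction}
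We let whole cliques occur independently of each other. To obtain the right
marginals, we first remove the slack from a cover.

\begin{lemma}\label{lem:exact}
If $\lambda\in[0,\infty)^F$ has a cover of finite mass, then it has a cover $y$
of finite mass with $\sum_{L\ni f}y_L=\lambda_f$ for all $f$.
\end{lemma}

\begin{proof}
Let $x$ be the given cover. Put $t_f\coloneqq\lambda_f/\sum_{K\ni f}x_K\in[0,1]$,
with $0/0\coloneqq0$, and for $L\in\KK$ let
\[y_L\coloneqq\sum_{K\supseteq L}x_K\prod_{f\in L}t_f\prod_{f\in K-L}(1-t_f).\]
The coefficient of $x_K$ is the probability of obtaining $L$ when each $f\in K$
is kept independently with probability $t_f$. So $\sum_Ly_L\le\sum_Kx_K$ and
$\sum_{L\ni f}y_L=t_f\sum_{K\ni f}x_K=\lambda_f$.
\end{proof}

\begin{proposition}\label{pro:construction}
If $p$ is $H$-summable, then there is an $H$-independent PDB with marginals $p$.
If all $p_f<1$, it can be chosen so that the empty instance has positive
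probability.
\end{proposition}

\begin{proof}
The set $F_0\coloneqq\{f\colon p_f>1/2\}$ is finite by Lemma~\ref{lem:dual}. Let
$\lambda_f\coloneqq0$ for $f\in F_0$ and $\lambda_f\coloneqq-\ln(1-p_f)$
otherwise. Since $\lambda_f\le2p_f$, the family $\lambda$ has a cover of finite
mass. Take $y$ as in Lemma~\ref{lem:exact}. Note that $y_L=0$ if $L$ meets $F_0$.

Select each clique $L$ independently with probability
\[\pi_L\coloneqq\begin{cases}
  p_f&\text{if $L=\{f\}$ with $f\in F_0$,}\\
  1-e^{-y_L}&\text{otherwise,}\end{cases}\]
and let $D$ be the union of the selected cliques. As $\sum_L\pi_L<\infty$, almost
surely only finitely many cliques are selected. Thus $D$ is a PDB. A fact
$f\in F_0$ has marginal $p_f$ by definition. For any other fact,
\[\Pr(f\notin D)=\prod_{L\ni f}e^{-y_L}=e^{-\lambda_f}=1-p_f.\]

Let $A_1,\dots,A_m$ be pairwise separated. The set $D\cap A_i$ is determined by
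the choices made for the cliques that meet $A_i$, and no clique meets two of the
$A_i$. So the sets $D\cap A_i$ are independent. Finally, if all $p_f<1$, then all
$\pi_L<1$ and $\Pr(D=\emptyset)=\prod_L(1-\pi_L)>0$.
\end{proof}

The second statement is what open-world completions need
\cite[Section~5]{GL2019}. We can add $D$ independently to a given PDB over other
facts, and conditioning on the absence of new facts returns the given PDB.

\subsection{Necessity of the Criterion}
The instances of an $H$-independent PDB need not be cliques, but we can extract a
clique from each of them by deleting facts. Define
\[\core(D)\coloneqq\{f\in D\colon D\cap\non(f)=\emptyset\}.\]
This set is empty or a clique.

\begin{lemma}\label{lem:necessity}
The marginals of a locally $H$-independent PDB are $H$-summable.
\end{lemma}

\begin{proof}
Let $D$ be such a PDB, with marginals $p$. Toss a fair coin for every fact,
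independently of each other and of $D$, and let $D'$ consist of the facts of $D$
whose coin shows heads. Then $D'$ has marginals $p_f/2$. It is locally
$H$-independent, because the event $f\in D$, the set $D\cap\non(f)$, the coin of
$f$ and the family of coins of $\non(f)$ are mutually independent. Since $D$ is
finite,
\[z\coloneqq\Pr(D'=\emptyset)=\Ex\big(2^{-|D|}\big)>0 .\]
For every fact $f$, local independence gives
\[\Pr\big(f\in\core(D')\big)
  =\frac{p_f}{2}\cdot\Pr\big(D'\cap\non(f)=\emptyset\big)\ge\frac{zp_f}{2}.\]
Hence $x_K\coloneqq\frac2z\Pr(\core(D')=K)$ defines a cover of $p$, and its mass
is at most $2/z$.
\end{proof}

Proposition~\ref{pro:construction} and Lemma~\ref{lem:necessity} together give
the characterization.

\begin{theorem}\label{thm:main}
Let $H$ be any graph on a countable set $F$ of facts, and let $p\in[0,1]^F$. The
following are equivalent.
\begin{enumerate}
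\item There is an $H$-independent PDB with marginals $p$.
\item There is a locally $H$-independent PDB with marginals $p$.
\item The family $p$ is $H$-summable.
\end{enumerate}
\end{theorem}

\subsection{A Word on Blocks}
We can also prescribe entire distributions on blocks of facts. Let $I$ be
countable. For each $i\in I$ let $\mathcal D_i$ be a PDB, with different
$\mathcal D_i$ using disjoint sets of facts, and let $q_i$ be the probability
that $\mathcal D_i$ is non-empty.

\begin{corollary}\label{cor:blocks}
Let $H$ be a graph on $I$. The family $q$ is $H$-summable if and only if there
are jointly distributed instances $D_i\sim\mathcal D_i$ such that $\bigcup_iD_i$
is almost surely finite and the families $(D_i)_{i\in A_1},\dots,(D_i)_{i\in
A_m}$ are independent for all pairwise separated $A_1,\dots,A_m\subseteq I$.
\end{corollary}

\begin{proof}
Given the $D_i$, the set $J\coloneqq\{i\colon D_i\ne\emptyset\}$ is an
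$H$-independent PDB over $I$ with marginals $q$, and Theorem~\ref{thm:main}
applies. Conversely, draw such a $J$. Independently of $J$ and of each other,
draw $D_i'$ from $\mathcal D_i$ conditioned on being non-empty, for all $i$ with
$q_i>0$. Let $D_i\coloneqq D_i'$ if $i\in J$, and $D_i\coloneqq\emptyset$
otherwise.
\end{proof}

The proof does not look inside the blocks, so these may also be bag PDBs or
uncountable PDBs. If $H$ has no edges, we obtain the condition
$\sum_iq_i<\infty$ for independent superpositions \cite[Section~4]{GL2022}. If in
addition each $\mathcal D_i$ produces at most one fact, we obtain the
characterization of block-independent-disjoint PDBs \cite[Theorem~4.15]{GL2019}.

One might hope to get Proposition~\ref{pro:construction} from these special
cases, by partitioning $F$ into blocks of pairwise adjacent facts and making the
blocks independent. This fails even for equality-defined graphs.

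\begin{example}
Let $U_1,U_2,\dots$ be disjoint sets of integers with $|U_n|=2^{4^n}$. Let $F_n$
consist of the facts $R(a,b)$ with $a<b$ in $U_n$, each with marginal $2^{-n}$.
On $F=\bigcup_nF_n$, let the non-adjacent pairs be those of the form
$\{R(a,b),R(b,c)\}$, so that the complement of $H$ consists of shift graphs.

For $X\subseteq U_n$, the set $\{R(a,b)\in F_n\colon a\in X,\ b\notin X\}$ is
empty or a clique. For uniformly random $X$, it contains each fact of $F_n$ with
probability $1/4$. So $p$ can be covered on $F_n$ with mass $4\cdot2^{-n}$, and
$p$ is $H$-summable.

Now partition $F$ into blocks of pairwise adjacent facts. For $a\in U_n$, let
$O(a)$ be the set of blocks containing a fact with first entry $a$. If $a<b$, the
block of $R(a,b)$ lies in $O(a)-O(b)$. So the sets $O(a)$ are distinct, and at
least $4^n$ blocks meet $F_n$. Each of them is non-empty with probability at
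least $2^{-n}$. Thus $\sum_iq_i\ge2^n$ for every $n$, and the blocks cannot be
independent.
\end{example}

\section{Pairwise Independence}\label{sec:pairwise}
Lemma~\ref{lem:necessity} uses that a fact is independent of all its
non-neighbors jointly. Under pairwise independence, a fact may always be
accompanied by some non-neighbor, and then the core is useless. For
equality-defined graphs, we extract a clique in a different way.

\subsection{A Removal Lemma}
Let $c_k\coloneqq2(4k)^k$. The square root in the next lemma is what will allow
us to add up the losses from an unbounded number of applications.

\begin{lemma}\label{lem:removal}
Let $k\ge1$, and let $S$ be a finite set in which every $f$ has a weight
$w_f\ge0$ and a set $e(f)$ of at most $k$ labels. Put
\[\delta\coloneqq\sum_{\substack{(f,g)\in S^2\\ e(f)\cap e(g)=\emptyset}}w_fw_g .\]
Then there is $Z\subseteq S$ with $w(Z)\le c_k\sqrt\delta$ such that
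$e(f)\cap e(g)\neq\emptyset$ for all $f,g\in S-Z$.
\end{lemma}

\begin{proof}
Let $\theta\coloneqq4k$. For $T\subseteq S$ and a finite set $Y$ of labels, write
$T_Y\coloneqq\{f\in T\colon Y\subseteq e(f)\}$. Start with $T\coloneqq S$. As
long as $w(T)>c_k\sqrt\delta$, choose an inclusion-maximal $Y$ with
\[w(T_Y)\ge\theta^{-|Y|}w(T).\]
Such a set exists: the empty set satisfies the inequality, and since $w(T)>0$,
every set satisfying it is contained in some $e(f)$. In particular, $|Y|\le k$.
Call $P\coloneqq T_Y$ a \emph{piece} with \emph{kernel} $Y$, and replace $T$ by
$T-P$. By the choice of $c_k$ and the maximality of $Y$,
\begin{equation}\label{eq:piece}
  w(P)>2\sqrt\delta\qquad\text{and}\qquad
  w(P_{\{a\}})\le w(P)/\theta\quad\text{for all labels }a\notin Y .
\end{equation}
Pieces are non-empty, so the process stops. Let $Z$ be the final set $T$. Then
$w(Z)\le c_k\sqrt\delta$, and $S-Z$ is the union of the pieces.

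It remains to show that the kernels $Y,Y'$ of any two pieces $P,P'$ intersect,
where $P=P'$ is allowed. Suppose that $Y\cap Y'=\emptyset$. Draw $f\in P$ and
$g\in P'$ independently, with probabilities proportional to $w$. By
\eqref{eq:piece} for $P$, the set $e(f)$ meets $Y'$ with probability at most
$k/\theta=1/4$. For each fixed $f$ with $e(f)\cap Y'=\emptyset$, by
\eqref{eq:piece} for $P'$, the set $e(g)$ meets $e(f)$ with probability at most
$1/4$. So $e(f)$ and $e(g)$ are disjoint with probability at least $1/2$. This
gives $\delta\ge\frac12w(P)w(P')>2\delta$, which is impossible.
\end{proof}

\subsection{Equality-Defined Graphs}

\begin{lemma}\label{lem:pairwise}
Let $C$ be a class of an equality-defined graph $H$, with a normalized labeling
$\ell\colon C\to\Lambda^k$. Let $D$ be quasi $H$-independent with constant $M$
and marginals $p$. Let $W\subseteq C$ be finite, and suppose that
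\[u\coloneqq\Pr(D\cap W\neq\emptyset)\le\frac{1}{M(2^{k+1}c_k)^2}.\]
Then $\sum_{f\in W}w_fp_f\le2k^ku$ for every admissible $w$.
\end{lemma}

\begin{proof}
We first dispose of equalities between different positions by the random coloring
argument of Erd\H os and Kleitman \cite{EK1968}. Give each label occurring in $W$
an independent, uniformly random color from $[k]$. Let $W'$ be the set of
$f\in W$ such that $\ell_i(f)$ has color $i$ for all $i$. The entries of
$\ell(f)$ are distinct, so $f\in W'$ with probability $k^{-k}$. We can therefore
fix a coloring with
\begin{equation}\label{eq:color}
  \sigma\coloneqq\sum_{f\in W'}w_fp_f\ge k^{-k}\sum_{f\in W}w_fp_f .
\end{equation}
For $f,g\in W'$, the equality $\ell_i(f)=\ell_j(g)$ forces $i=j$. Hence adjacency
of distinct $f,g\in W'$ depends only on
\[A(f,g)\coloneqq\{i\in[k]\colon\ell_i(f)=\ell_i(g)\}.\]
Let $\mathcal A$ be the set of all $A(f,g)$ with $f,g\in W'$ distinct and
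non-adjacent. Then $|\mathcal A|\le2^k$, and $[k]\notin\mathcal A$ because $\ell$
is injective.

Fix $A\in\mathcal A$. Partition $W'$ into \emph{$A$-fibers}, putting two facts
into the same fiber if their labels agree in all positions of $A$. Let
$e_A(f)\coloneqq\{\ell_i(f)\colon i\notin A\}$. For $f,g$ in one $A$-fiber,
\begin{equation}\label{eq:fiber}
  e_A(f)\cap e_A(g)=\emptyset\iff A(f,g)=A,
\end{equation}
and in this case $f$ and $g$ are distinct and non-adjacent.

For each $A$-fiber $\Phi$, apply Lemma~\ref{lem:removal} to the set $D\cap\Phi$
with weights $w$ and label sets $e_A$. This yields a random number
$\delta_{A,\Phi}$ and a random set $Z_{A,\Phi}$. Put
$\sigma_\Phi\coloneqq\sum_{f\in\Phi}w_fp_f$. Only distinct non-adjacent pairs
contribute to $\delta_{A,\Phi}$, so $\Ex(\delta_{A,\Phi})\le M\sigma_\Phi^2$.
Moreover, $\delta_{A,\Phi}=0$ unless $D\cap W\ne\emptyset$. By the
Cauchy--Schwarz inequality,
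\[\Ex\big(w(Z_{A,\Phi})\big)\le c_k\Ex\big(\sqrt{\delta_{A,\Phi}}\big)
  \le c_k\sqrt{u\Ex(\delta_{A,\Phi})}\le c_k\sqrt{uM}\,\sigma_\Phi .\]
Let $Z$ be the union of all sets $Z_{A,\Phi}$. For each $A$, the numbers
$\sigma_\Phi$ add up to $\sigma$. With the bound on $u$, we get
\[\Ex\big(w(Z)\big)\le2^kc_k\sqrt{uM}\,\sigma\le\sigma/2 .\]

The set $(D\cap W')-Z$ is empty or a clique. Indeed, suppose that it contains
distinct non-adjacent facts $f,g$. Then $A\coloneqq A(f,g)$ belongs to
$\mathcal A$, and $f,g$ lie in a common $A$-fiber $\Phi$. By \eqref{eq:fiber},
one of them belongs to $Z_{A,\Phi}$, a contradiction. As $w$ is admissible,
$(D\cap W')-Z$ has weight at most $1$, and it has weight $0$ unless
$D\cap W\neq\emptyset$. Therefore
\[\sigma=\Ex\big(w(D\cap W')\big)\le u+\sigma/2 .\]
So $\sigma\le2u$, and the claim follows from \eqref{eq:color}.
\end{proof}

\begin{theorem}\label{thm:pairwise}
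Let $H$ be an equality-defined graph on a countable set $F$ of facts, and let
$p\in[0,1]^F$. For each of the four conditions in Definition~\ref{def:indep}, a
PDB with marginals $p$ satisfying that condition exists if and only if $p$ is
$H$-summable.
\end{theorem}

\begin{proof}
By Proposition~\ref{pro:construction}, we only have to show that the marginals of
a quasi $H$-independent PDB $D$, with constant $M$, are $H$-summable. Suppose
that $H$ has $m$ classes, with normalized labelings of length at most $k$. Let
$\epsilon>0$. By \eqref{eq:tight}, there is a finite $F_0$ with
\[\Pr(D\not\subseteq F_0)\le
  \min\Big\{\frac{1}{M(2^{k+1}c_k)^2},\ \frac{\epsilon}{2mk^k}\Big\}.\]
Let $w$ be admissible. For each class $C$ and each finite $W\subseteq C-F_0$,
Lemma~\ref{lem:pairwise} gives $\sum_{f\in W}w_fp_f\le\epsilon/m$. Taking the
supremum over $W$ and summing over the classes, we obtain \eqref{eq:uniform}. Now
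apply Lemma~\ref{lem:dual}.
\end{proof}

Some assumption on $H$ is needed here.

\begin{proposition}\label{pro:fw}
There are a graph $H$ on a countable set of facts and a pairwise $H$-independent
PDB whose marginals are not $H$-summable.
\end{proposition}

The proof, which uses Fact~\ref{fac:fw}, is given in the appendix.

\section{Testing the Criterion with Series}\label{sec:series}
The facts of a stable set have to be independent, so \eqref{eq:gl} must hold on
every stable set. For shared-key graphs and vanishing marginals, this is also
sufficient, and one stable set is enough.

Suppose that $p$ vanishes. Then the facts with $p_f>0$ can be listed in order of
non-increasing probability. Go through such a list and keep each fact that is not
adjacent to a fact kept earlier. We call the result a \emph{greedy stable set}.

\begin{theorem}\label{thm:keys}
Let $H$ be a shared-key graph on a countable set $F$, with at most $k$ keys per
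fact, and let $p\in[0,1]^F$. The following are equivalent.
\begin{enumerate}
\item There is an $H$-independent PDB with marginals $p$.
\item The family $p$ vanishes, and $\sum_{f\in S}p_f<\infty$ for every stable set
  $S$.
\item The family $p$ vanishes, and $\sum_{f\in S}p_f<\infty$ for some greedy
  stable set $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:dual} show that (1) implies (2), and
(2) clearly implies (3). Assume (3). We adapt the usual way of turning a maximal
matching into a cover.

For $g\in S$ and $a\in e(g)$, list the facts $f$ with $a\in e(f)$ and
$0<p_f\le p_g$ as $f_1,f_2,\dots$, in order of non-increasing probability. Give
the clique $\{f_1,\dots,f_j\}$ the weight $p_{f_j}-p_{f_{j+1}}$, reading
$p_{f_{j+1}}$ as $0$ if the list ends with $f_j$. Since $p$ vanishes, the weights
of the cliques containing $f_i$ add up to $p_{f_i}$, and all weights add up to
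$p_{f_1}=p_g$.

Every fact $f$ with $p_f>0$ shares a key with some $g\in S$ with $p_g\ge p_f$,
possibly $g=f$. So it appears in one of the lists. Adding the weights over all
$g$ and $a$ gives a cover of mass at most $k\sum_{g\in S}p_g<\infty$, and
Theorem~\ref{thm:main} yields (1).
\end{proof}

\begin{example}
Return to the marginals $(i+j)^{-s}$ and the keys $e(R(i,j))=\{i,j\}$. For $s>1$
the marginals vanish. The facts of a stable set have distinct first entries, so
their sum is at most $\sum_ii^{-s}<\infty$. For $s\le1$, the sum over the stable
set $\{R(i,i)\colon i\ge1\}$ diverges. Thus the PDB exists exactly for $s>1$. For
$1<s\le2$ its expected size is infinite, so it is not a first-order view of a
tuple-independent PDB \cite{GL2019,CGLS2021}.
\end{example}

Beyond shared keys, stable sets can miss the obstruction entirely. The finite
graphs in the next proof also appear, in complemented form, in the study of
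chromatic numbers in \cite{ABSZ2024}.

\begin{proposition}\label{pro:cube}
Let $R$ be ternary, and let two $R$-facts be non-adjacent exactly if they agree
in precisely one position. There are vanishing marginals $p$ on a countable set
of $R$-facts such that the sums $\sum_{f\in S}p_f$ converge uniformly over all
stable sets $S$, but no pairwise $H$-independent PDB has marginals $p$.
\end{proposition}

\begin{proof}
Take disjoint sets $U_n$ of size $s_n\coloneqq2^n$. Let $F_n$ consist of the
$s_n^3$ facts over $U_n$, each with marginal $s_n^{-2}$, and let
$F\coloneqq\bigcup_nF_n$. These marginals vanish.

Facts from different $F_n$ are adjacent, so a non-empty stable set $S$ lies in
one $F_n$. Fix $f\in S$. Every member of $S$ agrees with $f$ in some position.
Those that agree with $f$ in a given position differ pairwise in each of the
other two, so there are at most $s_n$ of them. Hence $|S|\le3s_n$ and
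$\sum_{g\in S}p_g\le3/s_n$. This proves uniform convergence.

Now let $K\subseteq F_n$ be a clique. Two members of $K$ that agree somewhere
agree in at least two of the three positions. So agreeing somewhere is an
equivalence relation on $K$. Distinct members of one equivalence class differ in
exactly one position. This position is the same for all pairs in the class, since
otherwise some pair would differ in two. A class of size $t$ thus uses at least
$t$ of the $3s_n$ pairs (position, value), and different classes use different
pairs. Hence $|K|\le3s_n$.

It follows that the weight $w$ with value $1/(3s_n)$ on $F_n$ and $0$ elsewhere
is admissible. It satisfies $\sum_fw_fp_f=1/3$ for every $n$. By
Lemma~\ref{lem:dual}, $p$ is not $H$-summable. The graph is equality-defined by
Example~\ref{exa:generic}, so Theorem~\ref{thm:pairwise} applies.
\end{proof}

\section{Uncountable Universes}\label{sec:uncountable}
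Now let $F$ be a standard Borel space of facts, as in \cite{GL2022b}. The finite
subsets of $F$ carry the $\sigma$-algebra generated by the maps
$K\mapsto|K\cap A|$ for measurable $A$. A PDB is a random finite subset $D$ of
$F$. The role of the marginals is taken by the \emph{intensity}
$\mu(A)\coloneqq\Ex(|D\cap A|)$. We define $H$-independence as before, for
measurable sets $A_i$.

We call a graph $H$ on $F$ \emph{rectangular} if the set of pairs of distinct
non-adjacent facts has the form
\begin{equation}\label{eq:rect}
  \bigcup_{n\ge1}A_n\times B_n\qquad\text{with all $A_n,B_n$ measurable.}
\end{equation}
Every graph on a countable set is rectangular. Inequality on a standard Borel
space has the form \eqref{eq:rect}. Hence the graph without edges is rectangular,
and so is every shared-key graph whose keys are given by finitely many measurable
maps into a standard Borel space. For rectangular $H$, the set $\KK$ is
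measurable: it consists of the non-empty finite sets that do not meet both $A_n$
and $B_n$ for any $n$.

A \emph{finite cover} of a measure $\mu$ on $F$ is a finite measure $x$ on $\KK$
with
\begin{equation}\label{eq:mcover}
  \mu(A)\le\int|K\cap A|\,x(dK)\qquad\text{for all measurable }A\subseteq F.
\end{equation}
We will again discard points of finite sets at random. This can be done
measurably by identifying $F$ with a Borel subset of $\RR$ and listing the points
in increasing order. The following analogue of Lemma~\ref{lem:exact} is proved in
the appendix.

\begin{lemma}\label{lem:mexact}
Let $H$ be rectangular. If a $\sigma$-finite measure has a finite cover, then it
has one for which \eqref{eq:mcover} holds with equality.
\end{lemma}

A \emph{Poisson process} with finite intensity $y\neq0$ on $\KK$ consists of a
Poisson distributed number, with mean $y(\KK)$, of independent samples from
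$y/y(\KK)$. For $y=0$ it is empty. The number of samples in a measurable set
$\mathcal L$ is Poisson distributed with mean $y(\mathcal L)$, and the
restrictions of the process to disjoint measurable sets are independent
\cite{LP2017}.

\begin{theorem}\label{thm:borel}
Let $H$ be a rectangular graph on a standard Borel space $F$. Let $\mu$ be a
$\sigma$-finite measure on $F$ with $\mu(\{f\})\le1$ for all $f$. There is an
$H$-independent PDB with intensity $\mu$ if and only if $\mu$ has a finite cover.
\end{theorem}

\begin{proof}
Let $x$ be a finite cover of $\mu$, and put $p_f\coloneqq\mu(\{f\})$. The set
$F_+\coloneqq\{f\colon p_f>0\}$ is countable. For distinct facts
$f_1,f_2,\dots$, dominated convergence gives
$p_{f_i}\le x(\{K\colon f_i\in K\})\to0$. So $F_0\coloneqq\{f\colon p_f>1/2\}$ is
finite. Let $\lambda$ be the measure that agrees with $\mu$ outside $F_+$, is
zero on $F_0$, and has $\lambda(\{f\})=-\ln(1-p_f)$ for $f\in F_+-F_0$. Then
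$\lambda\le2\mu$, so Lemma~\ref{lem:mexact} gives a finite measure $y$ on $\KK$
with $\int|K\cap A|\,y(dK)=\lambda(A)$ for all measurable $A$.

Let $D$ be the union of the cliques of a Poisson process with intensity $y$,
together with each $f\in F_0$ independently with probability $p_f$. Then
$\Pr(f\in D)=p_f$ for all $f\in F_+$. A fixed fact outside $F_+$ lies in a
sampled clique with probability $0$. The samples are finite and independent, so
almost surely no two of them share a fact outside $F_+$. Therefore
$\Ex(|D\cap A|)=\lambda(A)=\mu(A)$ for measurable $A\subseteq F-F_+$, and $D$ has
intensity $\mu$. Separated sets are met by disjoint families of cliques, so $D$
is $H$-independent.

Conversely, let $D$ be $H$-independent with intensity $\mu$. Obtain $D'$ by
keeping each fact of $D$ independently with probability $1/2$. Then $D'$ is
$H$-independent, its intensity is $\mu/2$, and $z\coloneqq\Pr(D'=\emptyset)>0$.
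With $A_n,B_n$ from \eqref{eq:rect}, put
\[\non_m(f)\coloneqq\bigcup_{\substack{n\le m\\ f\in A_n}}B_n
  \qquad\text{and}\qquad
  X_m\coloneqq\{f\in D'\colon D'\cap\non_m(f)=\emptyset\}.\]
On each cell $C$ of the finite partition generated by $A_1,\dots,A_m$, the set
$\non_m(f)$ is a fixed measurable set $B_C$, which is separated from $C$. Hence,
for measurable $A$,
\[\Ex(|X_m\cap A|)
  =\sum_C\Ex(|D'\cap A\cap C|)\cdot\Pr(D'\cap B_C=\emptyset)
  \ge\frac z2\,\mu(A).\]
The sets $\non_m(f)$ increase to $\non(f)$, so the $X_m$ decrease to $\core(D')$.
In particular, the core is a measurable function of $D'$. If $\mu(A)<\infty$,
dominated convergence gives $\Ex(|\core(D')\cap A|)\ge\frac z2\mu(A)$. By
$\sigma$-finiteness this extends to all measurable $A$. The distribution of
$\core(D')$, restricted to $\KK$ and multiplied by $2/z$, is thus a finite cover
of $\mu$.
\end{proof}

If $H$ has no edges, the criterion is $\mu(F)<\infty$. If moreover $\mu$ has no
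atoms, our construction is a Poisson process of single facts, in agreement with
the treatment of uncountable tuple-independence in \cite[Section~5]{GL2022}.

\section{Conclusions}
Over a countable set of facts, marginals are compatible with a dependency graph
exactly if they have a fractional clique cover of finite mass. This extends the
existence theorem of Grohe and Lindner from the graph without edges to all
graphs. For equality-defined graphs, the same criterion applies to every reading
of the graph from full independence down to bounded pairwise correlation.

We do not know whether Theorem~\ref{thm:pairwise} holds for graphs defined by
order comparisons between attribute values. Also, the edges of our graphs permit
correlations without prescribing them. Corollary~\ref{cor:blocks} handles
constraints inside disjoint blocks. An existence criterion that combines an
arbitrary dependency graph with overlapping integrity constraints remains to be
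found.

\appendix
\section*{Appendix: Omitted Proofs}

\subsection*{Proof of Proposition~\ref{pro:fw}}
We first build a finite gadget. Let $r\ge5$ be a prime, and put
\[t\coloneqq\lceil r^{2/3}\rceil<r,\qquad m\coloneqq r+t,\qquad
  u\coloneqq 2t/m<1 .\]
The facts of the gadget are identified with the $m$-element subsets of $[2m]$.
Distinct facts $f,g$ are non-adjacent exactly if $|f\cap g|=t$. With probability
$1-u$, the instance is empty. With probability $u$, we choose $a\in[2m]$
uniformly and take all facts that contain $a$. Then $p_f=u/2$, and for
non-adjacent $f,g$,
\[\Pr(f,g\in D)=u\cdot\frac{t}{2m}=\frac{u^2}{4}=p_fp_g .\]

The only number in $\{0,\dots,m-1\}$ that is congruent to $m$ modulo $r$ is $t$.
By Fact~\ref{fac:fw}, every clique of the gadget therefore has at most
$b\coloneqq\binom{2m}{r-1}=\binom{2m}{m-t-1}$ members. Since $t+1\le m\le2r$,
\[b\Big/\binom{2m}{m}=\prod_{i=1}^{t+1}\Big(1-\frac{t+1}{m+i}\Big)
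  \le\exp\Big(-\frac{t^2}{2m}\Big)\le\exp\big(-r^{1/3}/4\big).\]
The constant weight $w_f\coloneqq1/b$ is admissible on the gadget, and
\[\sum_fw_fp_f=\frac tm\cdot\frac1b\binom{2m}{m}
  \ge\frac1{2r}\exp\big(r^{1/3}/4\big).\]
As $r\to\infty$, this tends to infinity, while $u\to0$.

For each $n\ge1$, choose a gadget with $u\le2^{-n}$ and $\sum_fw_fp_f\ge1$. Let
$H$ be the disjoint union of these graphs, and let $D$ be the union of
independently drawn instances of the gadgets. Almost surely only finitely many of
these are non-empty, so $D$ is a PDB. It is pairwise $H$-independent. Every
clique lies in a single gadget, so the weights of the gadgets combine to one
admissible weight $w$ with $\sum_fw_fp_f=\infty$. By Lemma~\ref{lem:dual}, $p$ is
not $H$-summable.\qed

\subsection*{Proof of Lemma~\ref{lem:mexact}}
Let $x$ be a finite cover of the $\sigma$-finite measure $\lambda$. For $n\ge1$,
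define the finite measure
\[\nu_n(A)\coloneqq\int_{\{K\colon|K|=n\}}|K\cap A|\,x(dK).\]
Then $\lambda\le\sum_n\nu_n$. All $\nu_n$, and hence $\lambda$, are absolutely
continuous with respect to the finite measure
$\nu\coloneqq\sum_n2^{-n}\nu_n/(1+\nu_n(F))$. Let $h_n$ and $g$ be finite-valued
densities of $\nu_n$ and $\lambda$. Then $g\le\sum_nh_n$ holds $\nu$-almost
everywhere. Put
\[g_n\coloneqq\min\{g,\,h_1+\dots+h_n\}-\min\{g,\,h_1+\dots+h_{n-1}\}.\]
We have $0\le g_n\le h_n$, and $\sum_ng_n=g$ almost everywhere.

Given a clique $K$ of size $n$, keep each $f\in K$ independently with probability
$g_n(f)/h_n(f)$, where $0/0\coloneqq0$. Apply this probability kernel to $x$ and
restrict the result to non-empty sets. We obtain a finite measure $y$ on $\KK$
with
\[\int|L\cap A|\,y(dL)=\sum_n\int_A\frac{g_n}{h_n}\,d\nu_n
  =\sum_n\int_Ag_n\,d\nu=\lambda(A)\]
for all measurable $A$.\qed

\begin{thebibliography}{99}

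\bibitem{ABHSZ2026}
S.~Adenwalla, S.~Braunfeld, T.~Hons, J.~Sylvester, and V.~Zamaraev.
\newblock Set-defined graph classes: $\chi$-boundedness meets tropical algebra.
\newblock arXiv:2607.23754, 2026.

\bibitem{ABSZ2024}
S.~Adenwalla, S.~Braunfeld, J.~Sylvester, and V.~Zamaraev.
\newblock Boolean combinations of graphs.
\newblock arXiv:2412.19551.

\bibitem{BV2023}
V.~Beresnevich and S.~Velani.
\newblock The divergence Borel--Cantelli Lemma revisited.
\newblock {\em J. Math. Anal. Appl.}, article 126750, 2023.

\bibitem{CGLS2021}
N.~Carmeli, M.~Grohe, P.~Lindner, and C.~Standke.
\newblock Tuple-independent representations of infinite probabilistic databases.
\newblock In {\em Proc. PODS}, 2021. Full version: arXiv:2008.09511.

\bibitem{DT2016}
S.~Das and T.~Tran.
\newblock Removal and stability for Erd\H os--Ko--Rado.
\newblock {\em SIAM J. Discrete Math.}, 30(2), 2016. arXiv:1412.7885.

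\bibitem{EK1968}
P.~Erd\H os and D.~J. Kleitman.
\newblock On coloring graphs to maximize the proportion of multicolored
  $k$-edges.
\newblock {\em J. Combin. Theory}, 5:164--169, 1968.

\bibitem{EL1975}
P.~Erd\H os and L.~Lov\'asz.
\newblock Problems and results on 3-chromatic hypergraphs and some related
  questions.
\newblock In {\em Infinite and Finite Sets}, pages 609--627. North-Holland, 1975.

\bibitem{FGS2024}
M.~P. Forsstr\"om, N.~Gantert, and J.~E. Steif.
\newblock Poisson representable processes.
\newblock arXiv:2401.13412, 2024.

\bibitem{FW1981}
P.~Frankl and R.~M. Wilson.
\newblock Intersection theorems with geometric consequences.
\newblock {\em Combinatorica}, 1(4):357--368, 1981.

\bibitem{FR2018}
E.~Friedgut and O.~Regev.
\newblock Kneser graphs are like Swiss cheese.
\newblock {\em Discrete Analysis}, 2018:2.

\bibitem{Furedi1983}
Z.~F\"uredi.
\newblock On finite set-systems whose every intersection is a kernel of a star.
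\newblock {\em Discrete Math.}, 47:129--132, 1983.

\bibitem{GL2019}
M.~Grohe and P.~Lindner.
\newblock Probabilistic databases with an infinite open-world assumption.
\newblock In {\em Proc. PODS}, 2019. arXiv:1807.00607.

\bibitem{GL2022}
M.~Grohe and P.~Lindner.
\newblock Independence in infinite probabilistic databases.
\newblock {\em J. ACM}, 69(5), 2022. arXiv:2011.00096.

\bibitem{GL2022b}
M.~Grohe and P.~Lindner.
\newblock Infinite probabilistic databases.
\newblock {\em Log. Methods Comput. Sci.}, 18(1):34:1--34:43, 2022.

\bibitem{Janson1998}
S.~Janson.
\newblock New versions of Suen's correlation inequality.
\newblock {\em Random Structures Algorithms}, 13:467--483, 1998.

\bibitem{Janson2004}
S.~Janson.
\newblock Large deviations for sums of partly dependent random variables.
\newblock {\em Random Structures Algorithms}, 24(3):234--248, 2004.

\bibitem{JJSW2025}
B.~Janzer, Z.~Jin, B.~Sudakov, and K.~Wu.
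\newblock Sunflowers and Ramsey problems for restricted intersections.
\newblock arXiv:2504.15264, 2025.

\bibitem{KS1964}
S.~Kochen and C.~Stone.
\newblock A note on the Borel--Cantelli lemma.
\newblock {\em Illinois J. Math.}, 8:248--251, 1964.

\bibitem{KZ2024}
A.~Kupavskii and D.~Zakharov.
\newblock Spread approximations for forbidden intersections problems.
\newblock {\em Adv. Math.}, 445, 2024.

\bibitem{LP2017}
G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2017.

\bibitem{Panraksa2026}
C.~Panraksa.
\newblock A finite-sample Borel--Cantelli inequality under $m$-dependence.
\newblock arXiv:2604.07750, 2026.

\bibitem{PRW2015}
C.~Pelekis, J.~Ramon, and Y.~Wang.
\newblock H\"older-type inequalities and their applications to concentration and
  correlation bounds.
\newblock arXiv:1511.07204, 2015.

\bibitem{SS2005}
A.~D. Scott and A.~D. Sokal.
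\newblock The repulsive lattice gas, the independent-set polynomial, and the
  Lov\'asz local lemma.
\newblock {\em J. Stat. Phys.}, 118:1151--1261, 2005.

\bibitem{Shearer1985}
J.~B. Shearer.
\newblock On a problem of Spencer.
\newblock {\em Combinatorica}, 5(3):241--245, 1985.

\bibitem{Suciu+2011}
D.~Suciu, D.~Olteanu, C.~R\'e, and C.~Koch.
\newblock {\em Probabilistic Databases}.
\newblock Morgan \& Claypool, 2011.

\end{thebibliography}
\end{document}
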